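# A PIGEONHOLE PROOF THAT *H*-HORIZON, STATIONARY MARKOV DECISION PROBLEMS ARE SOLVABLE IN TIME PROPORTIONAL TO LOG(*H*)

Claude

*Autonomous unpublished manuscript*

Tseng showed that a discounted, $H$-horizon Markov decision problem can be solved approximately with a number of arithmetic operations logarithmic in $H$, and exactly if the $\infty$-horizon problem has a unique optimal stationary policy. He obtained similar results without discounting when all stationary policies are proper. We give a short, self-contained proof of all these results, with slightly better bounds. The main step uses the pigeonhole principle to round a single dynamic programming iterate to an exact fixed point. It needs no determinant, matrix inverse or linear programming theory.

computational complexity * dynamic programming * Markov decision process * pigeonhole principle

## 1. Introduction

A horizon $H$ takes only $\log(H)$ bits to specify, yet dynamic programming takes $H$ steps to traverse it. Papadimitriou and Tsitsiklis [10] left the complexity of the resulting problem open, and Balaji et al. [1] proved it EXPTIME-complete. Tseng [13] showed that logarithmic dependence on $H$ is nevertheless possible if one allows a small error or assumes uniqueness of the optimal stationary policy. The purpose of this article is to simplify the proof of his theorem.

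The problem has states $S=\{1,\dots,n\}$, a finite control set $D_i$ at each state $i$, and a discount factor $\alpha\in(0,1]$. Using control $k$ at state $i$ costs $g_i^k$ and leads to state $j$ with probability $p_{ij}^k$. Ending in state $i$ at time $H$ costs $c_i$. Costs at time $t$ are weighted by $\alpha^t$. A *policy* selects an element $\mu$ of $D_1\times\cdots\times D_n$ at each time. If it always selects the same $\mu$, it is *stationary* and is identified with $\mu$.

A policy is *optimal* (*$\varepsilon$-optimal*) if its expected cost from every initial state is minimal (within $\varepsilon$ of minimal). For $H=\infty$ there is no terminal cost. We write $\|\cdot\|$ for the maximum norm and take $0<\varepsilon\le1$.

**Assumption A.** The costs are integers, and the discount factor and transition probabilities are rational.

Let $\delta\ge2$ be the least integer that is a common denominator of $\alpha$ and the $p_{ij}^k$ and an upper bound on all $|g_i^k|$ and $|c_i|$. Let $\bar m$ count the nonzero $p_{ij}^k$, and let $\bar m_i$ be the largest number of successors of state $i$ under one control. Put
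$$L=\bar m\log(\delta),\qquad M=\min\Big\{n^3\log(H),\ H\sum_i\bar m_i\Big\}.$$
As in [13], time is measured in arithmetic operations. Tseng's theorem has three parts.

1. If $\alpha<1$, an $\varepsilon$-optimal solution can be found in time $O(\bar m(\log(1/\varepsilon)+n\log(n\delta))/(1-\alpha)+M)$.
2. If in addition the $\infty$-horizon problem has a unique optimal stationary policy, an exact solution can be found in time $O(\bar mn\log(n\delta)/(1-\alpha)+M)$.
3. If $\alpha=1$ and all stationary policies are proper, the same two tasks take time polynomial in $L$, $\log(H)$, $1/\eta^r$ and, for the first, $\log(1/\varepsilon)$. Properness, $\eta$ and $r$ are defined in Section 4.

Propositions 2 and 3 below prove all three parts. The term $n\log(n\delta)$ becomes $\log(\delta)$ in the first and $n\log(\delta)$ in the second.

The difficulty is to bound the time after which dynamic programming selects only policies that are optimal for the $\infty$-horizon problem. That this time is finite is Shapiro's turnpike theorem [11]. Tseng bounds it by studying the optimal $\infty$-horizon cost $x^*$. He expresses $x^*$ as the solution of a linear system, bounds its norm by a matrix series, and bounds its denominator by Cramer's rule and Hadamard's inequality. He then deduces a gap between optimal and non-optimal controls and shows that the iterates detect this gap.

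The shortest account we know, the five-step sketch of Littman, Dean and Kaelbling [9, Section 4.3], follows the same route and quotes the bit-size theorem of linear programming. Recent treatments also work with the denominator of $x^*$ [12] or take the gap as a parameter [8]. The strongly polynomial methods for fixed $\alpha$ [6,14] concern other algorithms. They cannot supply the bound needed here, which must depend on the numerical data [4].

Our proof omits the study of $x^*$. It rounds the current iterate and checks, by one triangle inequality, that the result certifies the current policy. The existence of a fixed point comes out of this argument instead of going into it. The same lemma serves the undiscounted case unchanged, and the approximation results do not need it at all.

The rounding is Dirichlet's simultaneous approximation. Using it to turn nearly satisfied linear relations into exact ones is an idea from Grötschel, Lovász and Schrijver [7, Chapter 6] and Frank and Tardos [5]. Our contribution is to apply it to a dynamic programming iterate, which we have not seen done before. The truncated algorithm is Tseng's, and the approximation estimate is the usual telescoping argument for contractions (compare [3,9]).

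Section 2 contains the rounding lemma, and Section 3 derives the discounted results. Sections 4 and 5 treat the undiscounted case, and Section 6 concludes.

## 2. Infinite horizon, discounted case

For $x\in\mathbb R^n$ and $\mu=(u_1,\dots,u_n)$, define
$$T_\mu(x)_i=g_i^{u_i}+\alpha\sum_jp_{ij}^{u_i}x_j,\qquad T(x)_i=\min_{k\in D_i}\Big(g_i^k+\alpha\sum_jp_{ij}^kx_j\Big).$$
Call $\mu$ *greedy at $x$* if $T_\mu(x)=T(x)$. The cost vector of a $t$-stage policy is obtained by applying its maps $T_\mu$ to $c$, last stage first. These maps are monotone, so the optimal $t$-stage cost vector is
$$x(t)=T^t(c).$$

Throughout, $F$ denotes $T$ or one of the $T_\mu$. We use two properties, both valid for all $\alpha\le1$:
$$|F(x)_i-F(y)_i|\le\alpha\max_{k\in D_i}\sum_jp_{ij}^k|x_j-y_j|\le\alpha\|x-y\|,\tag{1}$$
$$qy\in\mathbb Z^n\ \Longrightarrow\ q\delta^2F(y)\in\mathbb Z^n\qquad(q=1,2,\dots).\tag{2}$$
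The first holds because two minima differ by at most the largest difference of corresponding terms. The second holds because $\delta\alpha$, $\delta p_{ij}^k$ and $g_i^k$ are integers. Set $N=3\delta^2$.

**Lemma 1.** *Let $\alpha\le1$. If $\|T(x)-x\|\le N^{-n-1}$ and $\mu$ is greedy at $x$, then $T$ and $T_\mu$ have a common fixed point.*

**Proof.** Divide $[0,1)^n$ into $N^n$ half-open cubes of side $1/N$. Two of the vectors $0,x,2x,\dots,N^nx$ have their fractional parts in the same cube. Subtracting them gives an integer $1\le q\le N^n$ and a vector $w\in\mathbb Z^n$ with $\|qx-w\|<1/N$. Put $y=w/q$.

For both $F=T$ and $F=T_\mu$ we have $F(x)=T(x)$, so by (1),
$$\|F(y)-y\|\le\|F(y)-F(x)\|+\|T(x)-x\|+\|x-y\|<\frac3{qN}=\frac1{q\delta^2}.$$
By (2), $q\delta^2(F(y)-y)$ is an integer vector. Its norm is less than 1, so $F(y)=y$. □

Now let $\alpha<1$. Since $\|T(c)-c\|\le3\delta$, (1) gives
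$$\|x(t+1)-x(t)\|\le3\delta\alpha^t.\tag{3}$$

**Lemma 2.** *If $t\ge\hat t=\lceil(n+2)\ln(N)/(1-\alpha)\rceil$, then every $\mu$ greedy at $x(t)$ is optimal for the $\infty$-horizon problem.*

**Proof.** We have $3\delta\alpha^t\le Ne^{-(1-\alpha)t}\le N^{-n-1}$. By (3) and Lemma 1, $T$ and $T_\mu$ have a common fixed point $y$. By (1), both $T_\mu^s(0)$ and $T^s(0)$ tend to $y$ as $s\to\infty$. The former is the cost of the first $s$ stages under $\mu$, and the latter is the least cost of those stages under any policy. Hence $\mu$ is optimal. □

## 3. Finite horizon, discounted case

Let $H<\infty$ and $\alpha<1$. Following [13], we stop the dynamic programming recursion at a cutoff $K\ge1$ and use the last greedy policy for all earlier times.

**Truncated DP Algorithm**

*Phase 1.* For $t=0,\dots,\min\{K,H-1\}$, compute $x(t+1)$ and a policy $\mu_t$ greedy at $x(t)$. Output the policy that uses $\mu_{\min\{t,K\}}$ when $t+1$ stages remain.

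*Phase 2.* Output the cost vector $z$ of this policy. It is $x(H)$ if $H\le K$, and $T_{\mu_K}^{H-K}(x(K))$ otherwise.

**Proposition 1.**

(a) *The algorithm takes time $O(\bar mK+M)$.*

(b) *Its output satisfies $\|z-x(H)\|\le6\delta\alpha^K/(1-\alpha)$.*

(c) *If $K\ge\hat t$ and only one stationary policy is optimal for the $\infty$-horizon problem, then $z=x(H)$.*

**Proof.** Each step of Phase 1 takes time $O(\bar m)$. This settles the case $H\le K$, so let $H>K$ and write $\mu=\mu_K$.

(a) Applying $T_\mu$ repeatedly performs Phase 2 in time $O(H\sum_i\bar m_i)$. Alternatively, $(x,1)\mapsto(T_\mu(x),1)$ is given by a square matrix of order $n+1$. Repeated squaring finds its $(H-K)$-th power in time $O(n^3\log(H))$.

(b) Both $F=T$ and $F=T_\mu$ map $x(K)$ to $x(K+1)$. Telescoping and using (1) and (3), we get
$$\|F^{H-K}(x(K))-x(K)\|\le\sum_{s\ge0}\|F^s(x(K+1))-F^s(x(K))\|\le\frac{3\delta\alpha^K}{1-\alpha}.\tag{4}$$
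Thus $x(H)$ and $z$ both lie within this distance of $x(K)$.

(c) By Lemma 2 and uniqueness, $\mu$ is the greedy policy at $x(t)$ for every $t\ge K$. So $x(t+1)=T_\mu(x(t))$ for all these $t$, and $x(H)=z$. □

The first two parts of the theorem follow by choosing $K$.

**Proposition 2.** *Let $\alpha<1$. An $\varepsilon$-optimal policy and its cost vector can be computed in time*
$$O\big(\bar m\log(\delta/\varepsilon)/(1-\alpha)+M\big).$$
*If only one stationary policy is optimal for the $\infty$-horizon problem, an optimal policy and its cost vector can be computed in time*
$$O\big(\bar mn\log(\delta)/(1-\alpha)+M\big).$$

**Proof.** Since $\delta(1-\alpha)$ is a positive integer, the error in Proposition 1(b) is at most $6\delta^2e^{-(1-\alpha)K}$. Take $K=\lceil\ln(6\delta^2/\varepsilon)/(1-\alpha)\rceil$ for the first claim and $K=\hat t$ for the second. □

For $\alpha$ bounded away from 1, these are a fully polynomial approximation scheme and a polynomial-time exact algorithm. The numbers in Phase 1 have $O(K\log(\delta))$ bits. Hence the policy, and the cost estimate $x(\min\{K,H\})$ justified by (4), also take only polynomially many bit operations. The exact vector $z$ can require on the order of $H$ bits, here as in [13].

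## 4. Infinite horizon, undiscounted case

Let $\alpha=1$. A stationary policy is *proper* if it reaches state 1 with probability one from every state. In this section and the next we add Tseng's hypothesis.

**Assumption B.** State 1 is absorbing and has zero stage cost under every control, and every stationary policy is proper.

Lemma 1 still applies, so we need only a substitute for the factor $\alpha^t$. We use the multistage contraction noted at the end of [13, Section 4], which rests on a layering of the states from [2]. We prove it in full.

Let $\eta$ be the least positive transition probability. Put $R_0=\{1\}$, and let $R_s$ consist of the states at which every control leads into $R_{s-1}$ with positive probability. Since $R_0\subseteq R_1$, these sets are nested. If $R_{s+1}=R_s\ne S$, then every state outside $R_s$ has a control that stays outside $R_s$, and these controls give an improper policy. Hence there is a least $r\ge1$ with $R_r=S$, and $r\le n$. (The $s$-th layer in [13] lies in $R_s$ by induction, so this $r$ is no larger than the one used there.)

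Put $\lambda_t=(1-\eta^r)^{\lfloor t/r\rfloor}$, with $0^0=1$, and $\tau=r/\eta^r$. Then
$$\sum_{t\ge0}\lambda_t=\tau,\qquad\lambda_t\le e^{1-t/\tau}.\tag{5}$$

**Lemma 3.** *If $x_1=y_1$, then $\|F^t(x)-F^t(y)\|\le\lambda_t\|x-y\|$ for all $t\ge0$.*

**Proof.** Let $d=\|x-y\|$ and $\Delta_i(s)=|F^s(x)_i-F^s(y)_i|$. By (1), $\Delta_i(s)\le d$ always. We claim that $\Delta_i(s)\le d-\eta^sd$ for $i\in R_s$. For $s=0$ this is the hypothesis. For $s\ge1$, every control at $i$ puts probability at least $\eta$ on $R_{s-1}$, so by (1) and induction,
$$\Delta_i(s)\le\max_{k\in D_i}\sum_jp_{ij}^k\Delta_j(s-1)\le d-\eta\cdot\eta^{s-1}d.$$
Taking $s=r$ gives $\|F^r(x)-F^r(y)\|\le(1-\eta^r)d$. Since $F$ preserves first components, this estimate can be applied $\lfloor t/r\rfloor$ times. By (1), the remaining steps do not increase the distance. □

All the $x(t)$ have first component $c_1$, so (3) is replaced by
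$$\|x(t+1)-x(t)\|\le3\delta\lambda_t.\tag{6}$$

**Lemma 4.** *If $t\ge\hat t_1=\lceil\tau(1+(n+2)\ln(N))\rceil$, then every $\mu$ greedy at $x(t)$ is optimal for the $\infty$-horizon problem.*

**Proof.** By (5), $3\delta\lambda_t\le N^{-n-1}$, so (6) and Lemma 1 give a common fixed point $y$ of $T$ and $T_\mu$. Since $\alpha=1$, both maps commute with adding a constant to all components, and we may assume $y_1=0$. By Lemma 3, $T_\mu^s(0)$ and $T^s(0)$ both tend to $y$. As in Lemma 2, this makes $\mu$ optimal. □

## 5. Finite horizon, undiscounted case

Let $H<\infty$ and $\alpha=1$. The same algorithm gives the third part of the theorem.

**Proposition 3.** *Under Assumptions A and B, an $\varepsilon$-optimal policy and its cost vector can be computed in time*
$$O\big(\bar m\tau\log(\delta\tau/\varepsilon)+M\big).$$
*If only one stationary policy is optimal for the $\infty$-horizon problem, an optimal policy and its cost vector can be computed in time*
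$$O\big(\bar m\tau n\log(\delta)+M\big).$$

**Proof.** The operation count in Proposition 1(a) does not involve $\alpha$. By Lemma 3, (5) and (6), the sum in (4) is now at most $3\delta\tau\lambda_K$. Hence $\|z-x(H)\|\le6\delta\tau e^{1-K/\tau}$, and $K=\lceil\tau(1+\ln(6\delta\tau/\varepsilon))\rceil$ gives the first claim.

For the second, take $K=\hat t_1$. If $H\le K$, then $z=x(H)$ by definition. Otherwise Lemma 4 and uniqueness make $\mu_K$ greedy at every $x(t)$ with $t\ge K$, so again $z=x(H)$. □

Since $r\le n\le\bar m\le L$, these times are polynomial in $L$, $\log(H)$, $1/\eta^r$ and, for the first, $\log(1/\varepsilon)$. This completes the proof of the theorem.

## 6. Conclusion and extensions

The approximation results follow from the geometric decay of $x(t+1)-x(t)$. The exact results need one further step, the pigeonhole argument of Lemma 1. That lemma uses only nonexpansiveness and integrality, so it also holds when some states maximize and others minimize, as in turn-based stochastic games.

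Two finer estimates from [13] were not needed above, but can be read off from the same lemma. Let $\alpha<1$.

The first is the error bound $4\alpha^H\delta^2$. For $H>K\ge\hat t$, let $y$ be the common fixed point of $T$ and $T_{\mu_K}$. Both $z$ and $x(H)$ arise from $c$ by $H$ applications of these maps, so both lie within $\alpha^H\|c-y\|$ of $y$. From $\|y\|\le\delta+\alpha\|y\|$ we get $\|y\|\le\delta^2$, and therefore $\|z-x(H)\|\le4\alpha^H\delta^2$.

The second is Tseng's explicit threshold, which is the first $t$ with $2\delta^{2n+2}n^nB\alpha^t\le1$, where $B=\|c\|+\max_{i,k}|g_i^k|/(1-\alpha)$. Since $\|T(c)-c\|\le2B$, from that point on $\|x(t+1)-x(t)\|\le\delta^{-2n-2}n^{-n}$. For $n\ge4$ we have $n^n\ge3^{n+1}$, so Lemma 1 applies at this very threshold. For $n\le3$ it applies at most $\lceil\ln(9)/(1-\alpha)\rceil$ iterations later, which affects none of the complexity bounds.
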